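# Exact Matching of Sparse Random Graphs via Soft Seeds That Beat Tree Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft seed for graph matching is a matrix of scores that favors the true correspondence between two vertex sets. We ask how good a soft seed must be, when it is computed from the graphs themselves, for exact matching to become tractable. We consider bounded scores in the correlated Erdős–Rényi model with average degree between $(\log n)^4$ and $\exp(o(\sqrt{\log n}))$. The correlation $r$ is a constant below Otter's threshold, where matching is conjectured to be hard.

We show that any procedure which, with high probability, beats an explicit tree-counting benchmark by a constant margin can be used as a black box to recover the entire correspondence at any fixed correlation $s>r$. The reduction takes polynomial time. For example, it suffices to discard two thirds of the candidate pairs while keeping $99.5\%$ of the true ones. This weak task and exact recovery therefore have the same computational threshold in this range of degrees. Moreover, if polynomial-time exact recovery at correlation $s$ has vanishing success probability, then at correlation $r$ tree counting is asymptotically optimal among all polynomial-time tests of whether two given vertices correspond.

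## 1 Introduction

Comparing two networks vertex by vertex requires knowing which vertex is which. Graph matching estimates this correspondence from the edges, classically by minimizing $\|A-PBP^T\|_F^2$ over permutation matrices $P$, where $A$ and $B$ are the adjacency matrices.

For correlated random graphs the statistical problem is well understood. At constant correlation, the minimizer is correct once the average degree exceeds a constant multiple of $\log n$ [19]. The computational problem is less settled. For sparse graphs, polynomial-time algorithms are known when the correlation exceeds $\sqrt\alpha\approx0.58$, where $\alpha$ is Otter's tree-counting constant [13]. Below that value the problem is conjectured to be hard [4, 10].

Fang, Sussman and Lyzinski [6] proposed asking how much information about the truth a tractable method needs at the start. They encode this information in a doubly stochastic matrix, called a soft seed. For dense graphs with constant correlation, they show that two Frank–Wolfe steps reach the truth from any mixture of permutations having order $n^{1/2+\delta}$ correct entries.

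When no outside information is available, the soft seed has to be computed from the graphs. This raises two questions. How weak can such a seed be and still lead to exact recovery? And if exact recovery is hard, what is the best seed that can be computed?

For sparse graphs and bounded scores, we show that tree counting answers both questions. Any constant improvement on it can be amplified to exact recovery, at the price of an arbitrarily small increase in correlation. It matters that this price is small, because the conjectured threshold is itself a constant. The result is a reduction: we do not claim that an efficient improvement on tree counting exists.

Section 2 introduces the model and the tree counts. Section 3 discusses seeds and earlier work. Section 4 states the results and outlines the argument, and the Appendix contains the proofs.

## 2 Background

Let $[n]=\{1,\dots,n\}$. The letters $e,f$ denote unordered pairs of distinct vertices. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\operatorname{tr}_\pi M=\sum_u M_{u\pi(u)}$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Algorithms may be randomized and know the model parameters.

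### 2.1 Model

**Definition (correlated Erdős–Rényi graphs).** Under $\mathbb P_r$, the permutation $\pi$ of $[n]$ is uniform. Given $\pi$, the pairs $(A_e,B_{\pi(e)})$ are independent, with $\mathrm{Bernoulli}(p)$ marginals and correlation $r$. Only $A$ and $B$ are observed.

Throughout, $d=np$ satisfies
$$d\ge(\log n)^4,\qquad \log d=o\big(\sqrt{\log n}\big). \tag{1}$$

A *$\theta$-resampling* independently keeps each $A_e$ and each $B_e$ with probability $\theta$, and otherwise redraws it from $\mathrm{Bernoulli}(p)$. It preserves $\pi$ and turns $\mathbb P_t$ into $\mathbb P_{\theta^2t}$.

### 2.2 Tree counting

Let $\chi(a)=(a-p)/\sqrt{p(1-p)}$. For an unlabeled rooted tree $T$ with $|T|$ edges, set
$$\phi_T^A(u)=N_T^{-1/2}\sum_S\prod_{e\in S}\chi(A_e),$$
where $S$ ranges over the $N_T$ copies of $T$ in the complete graph that are rooted at $u$. The one-vertex tree gives the constant $1$. These counts are orthonormal, and
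$$\mathbb E_r\big[\phi_T^A(u)\,\phi_{T'}^B(\pi(u))\big]=r^{|T|}\,\mathbf 1\{T=T'\}.$$

Define the *tree score*
$$\Lambda_r^k(u,v)=\sum_{|T|\le k}r^{|T|}\phi_T^A(u)\phi_T^B(v),\qquad \Lambda_r=\Lambda_r^{\lfloor\log d\rfloor}.$$
Counts of this kind underlie the algorithm of Mao, Wu, Xu and Yu [13]. The weighted sum is a finite-graph version of the likelihood ratio expansion of Ganassali, Massoulié and Semerjian [8].

Let $\Phi(x)=\sum_Tx^{|T|}$. By Otter [17], this series has radius of convergence $\alpha\approx0.3383$, and $\Phi(\alpha)=1/\alpha<2.956$. For fixed $r<\sqrt\alpha$, Proposition 6 below shows that w.h.p.
$$\operatorname{tr}_\pi\Lambda_r=(\Phi(r^2)+o(1))\,n,\qquad \|\Lambda_r\|_F^2=(\Phi(r^2)+o(1))\,n^2. \tag{2}$$

## 3 Seeds

### 3.1 Seeds from outside information

A hard seed is a pair $(u,\pi(u))$ known in advance. Mossel and Xu [15] show that a small power of $n$ random hard seeds suffices in sparse graphs. Partially correct seeds are studied in [6, 11, 20], and [12] refines a nearly correct matching that may depend on the graphs.

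### 3.2 Soft seeds computed from the graphs

A *scoring procedure* is a randomized map $g$ from $(A,B)$ to $[-1,1]^{n\times n}$. Unlike a single given seed, it can be run again on modified graphs, and our results depend on this. Its *excess* at correlation $r$ is the random variable
$$\operatorname{exc}(g)=\frac1n\operatorname{tr}_\pi g-\frac1{n^2}\langle g,\Lambda_r\rangle .$$
The first term is the average score of a true pair. The second is the value one would predict if $\Lambda_r(u,v)/n$ were the posterior probability that $\pi(u)=v$.

A *list* is a subset of $[n]^2$, and its *true pairs* are those of the form $(u,\pi(u))$. The indicator of a list computed from the graphs is a scoring procedure.

Above $\sqrt\alpha$, tree-based scores lead to exact recovery [13], even in nearly quadratic time at polylogarithmic degrees [3]. When $d\ge n^{\Omega(1)}$, every constant correlation is tractable [5]. At bounded degree, Ganassali, Massoulié and Lelarge [7] conjecture that efficient alignment fails whenever tests on local trees do. Ding, Du and Li [4] prove low-degree lower bounds below $\sqrt\alpha$, and Li [10] deduces hardness of partial recovery from the low-degree conjecture. Our lower bound assumes only that exact recovery is hard, and it determines the optimal asymptotic error rates.

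The closest results in spirit are hardness amplification theorems for planted cliques and dense subgraphs [1, 9, 16]. In particular, we borrow from Nagda and Raghavendra [16] the idea of smoothing an arbitrary algorithm with noise and removing its low-degree part. Two difficulties are specific to our setting. We can afford only a small constant amount of noise. Also, "low degree" must refer to the *aligned* graphs, so the low-degree part need not be computable without $\pi$.

## 4 Theoretical guarantees

We first measure a soft seed $D$ by its normalized trace $\operatorname{tr}_\pi D/\|D\|_F$. This equals $1$ for the barycenter of the doubly stochastic matrices. It equals $\sqrt k$ for the seed of [6] built from a correct partition into $k$ equal blocks. Every doubly stochastic matrix has $\|D\|_F\ge1$.

**Theorem 1.** *Assume (1). Fix $0<r<\sqrt\alpha$, $s\in(r,1]$ and $\varepsilon>0$. Suppose that for some constant $M$, a polynomial-time algorithm outputs a real matrix $D$ such that, w.h.p. under $\mathbb P_r$,*
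$$\max_{u,v}|D_{uv}|\le \frac Mn,\qquad \|D\|_F\ge1,\qquad \frac{\operatorname{tr}_\pi D}{\|D\|_F}\ge\sqrt{\Phi(r^2)}+\varepsilon .$$
*Then a polynomial-time algorithm recovers $\pi$ exactly, w.h.p. under $\mathbb P_s$.*

*On the other hand, if $+\varepsilon$ is replaced by $-\varepsilon$, the displayed conditions can be met in polynomial time.*

The critical value $\sqrt{\Phi(r^2)}$ is always less than $1.72$. Theorem 1 follows from a more general statement, in which the procedure need not be efficient.

**Theorem 2.** *Assume (1). Fix $0<r<\sqrt\alpha$, $s\in(r,1]$ and $\eta\in(0,1)$. There is a polynomial-time algorithm, making at most $n^5$ calls to an arbitrary scoring procedure $g$, with the following guarantees.*

1. *If $\operatorname{exc}(g)\ge\eta$ w.h.p. under $\mathbb P_r$, it recovers $\pi$ w.h.p. under $\mathbb P_s$.*
2. *If $|\mathbb E_r\operatorname{exc}(g)|\ge\eta$, it recovers $\pi$ under $\mathbb P_s$ with probability at least $\eta/6-o(1)$, uniformly in $g$.*

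The proof has three stages.

First, we set aside a small fraction of the edges and average $g$ over resamplings of what remains. The resulting matrix $G$ is close to a polynomial of degree $O(\log d)$ in the aligned graphs. By symmetry, its dependence on a vertex is essentially through tree counts. The reduction of symmetric polynomials to trees is familiar from [14], but here the trees may mix edges of $A$ with edges of $B$.

Second, we prove a dichotomy (Lemma 8). If mixed trees matter, then deleting an edge in one graph visibly changes the scores of nearby vertices in the other, and this locates true pairs. If they do not, regression on ordinary tree counts explains $G$ up to a very small Frobenius error. A constant excess then makes true pairs stand out in the residual. Either way we obtain a short list containing a constant fraction of the true pairs (Proposition 9).

Third, we use the edges set aside to remove every false pair (Proposition 10). The list may depend arbitrarily on the graphs shown to $g$, and the reserved edges of each graph are correlated with the visible edges of the other. Nevertheless, an expansion argument, in the spirit of expander decoding [18], shrinks the false part of the list geometrically.

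### 4.1 Implications

#### 4.1.1 One computational threshold

**Corollary 3.** *Assume (1) and fix $0<r<s\le1$. Suppose a polynomial-time algorithm outputs, w.h.p. under $\mathbb P_r$, a list of at most $n^2/3$ pairs containing at least $0.995n$ true pairs. Then $\pi$ can be recovered exactly in polynomial time, w.h.p. under $\mathbb P_s$.*

*Proof.* If $r<\sqrt\alpha$, then by (2) and Cauchy–Schwarz the indicator of the list has excess at least $0.995-\sqrt{2.956/3}>0.002$ w.h.p., and Theorem 2 applies.

Otherwise $s^2>\alpha$. The main theorem of [13] gives polynomial-time exact recovery w.h.p. whenever $s^2>\alpha$ is fixed, $p\le1/2$, and $np(p+s(1-p))\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon>0$. These conditions hold under (1). ∎

Exact recovery trivially produces such a list. Hence the infimum of the tractable constant correlations is the same for the two tasks, whether or not it equals $\sqrt\alpha$.

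#### 4.1.2 Optimality of tree counting

Let $U,V$ be independent uniform vertices.

**Corollary 4.** *Assume (1), and suppose that every polynomial-time algorithm recovers $\pi$ under $\mathbb P_s$ with probability $o(1)$. Then for every fixed $0<r<\min(s,\sqrt\alpha)$ and every polynomial-time scoring procedure $g$,*
$$\mathbb E_r\,g_{U\pi(U)}=\mathbb E_r\big[g_{UV}\Lambda_r(U,V)\big]+o(1).$$

This is the contrapositive of Theorem 2(2). It says that $\Lambda_r$ acts as the likelihood ratio for all efficient tests. In particular, for a test with values in $[0,1]$ and any fixed $c>0$,
$$\mathbb E_r\,g_{U\pi(U)}-c\,\mathbb E_r\,g_{UV}\le\mathbb E_r\big(\Lambda_r(U,V)-c\big)_++o(1),$$
and the test $\mathbf 1\{\Lambda_r>c\}$ attains the bound. With unlimited computation, by contrast, true and false pairs can be separated perfectly w.h.p. [19].

## 5 Discussion

In the range (1), an efficient bounded soft seed either performs as tree counting predicts or yields exact recovery, with nonvanishing probability, at every larger constant correlation. To match graphs below Otter's threshold, it would therefore suffice to improve slightly on a test for a single pair of vertices.

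Several questions remain. The lower bound in (1) lets us divide the reserved edges into $O(\log n)$ batches, and the upper bound keeps neighborhoods of radius $O(\log d)$ small. We do not treat bounded degrees or the whole range $d=n^{o(1)}$. Boundedness excludes seeds that put very large weight on a few vertices, such as those on short cycles. Finally, we do not prove the analogous reduction from a test that only decides whether the two graphs are correlated.

## Appendix A. Propositions

In the analysis we relabel $B$ so that $\pi$ is the identity. Until Section C.2, the variables $Z_e=(A_e,B_e)$ have a fixed correlation $t\in(0,1)$. Constants $C$ may depend on the fixed parameters, but never on $g$.

Let $K=\lceil C_0\log d\rceil$, where the constant $C_0\ge1$ is chosen in Lemma 8. By (1),
$$(dK)^{O(K)}=n^{o(1)}.$$
Let $\mathcal D$ be the event that $A\cup B$ has maximum degree at most $3d$. A Chernoff bound gives $\mathbb P(\mathcal D^c)\le ne^{-d/6}$, which is eventually below $n^{-CK}$ for every $C$. Thus $\mathcal D^c$ contributes negligibly to the expectation of any quantity bounded by $n^{O(K)}$.

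We use the Efron–Stein inequality [2, Theorem 3.1]: for a function $h$ of independent variables $X_i$,
$$\operatorname{Var}h\le\sum_i\mathbb E\operatorname{Var}(h\mid X_j,\ j\ne i).$$

Put $q_e=\mathbb E[B_e\mid A_e]$, which is bounded away from $1$. Let $y_0=\chi(A_e)$, and let $y_1,y_2$ be $A_e(B_e-q_e)$ and $(1-A_e)(B_e-q_e)$, scaled to have variance one. Then $1,y_0,y_1,y_2$ is an orthonormal basis for functions of $Z_e$, and $y_1,y_2$ have conditional mean zero given $A_e$. Direct calculation gives
$$|y_i|\le Cp^{-1/2},\qquad |y_i(0,0)|\le Cp^{1/2},\qquad \mathbb E|y_i|\le Cp^{1/2}. \tag{3}$$
The function $\chi(B_e)$ satisfies the same bounds.

Products of the $y_i$ over distinct pairs, which we call *monomials*, form an orthonormal basis for functions of $Z$. Write $h^{=k}$, $h^{\le K}$ and $h^{>K}$ for the parts of $h$ of the indicated degrees. Set
$$\nabla_eh=h-h|_{B_e=0},$$
which vanishes unless $e$ is an edge of $B$.

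**Proposition 5.**

(a) *For every $h$, $\ \mathbb E\sum_e(\nabla_eh)^2\le C\sum_kk\|h^{=k}\|_2^2$.*

(b) *Let $Z'$ be a $\theta$-resampling of $Z$, and let $h(Z)=\mathbb E[F(Z')\mid Z]$ with $|F|\le1$. Then $\sum_k\lambda^{-k}\|h^{=k}\|_2^2\le1$, where $\lambda=1-(1-\theta)^2$.*

*Proof.* (a) Since $1-q_e$ is bounded below,
$$\mathbb E(\nabla_eh)^2=\mathbb E\big[q_e(h|_{B_e=1}-h|_{B_e=0})^2\big]\le C\,\mathbb E\operatorname{Var}(h\mid Z_f,\ f\ne e).$$
The last expectation is the squared weight of the monomials that involve $e$. Sum over $e$.

(b) Consider a single pair. With probability $1-\lambda$ both entries are redrawn. Let $\mathcal E$ be the complementary event, which is independent of $Z$. Then
$$\operatorname{Var}h=\lambda^2\operatorname{Var}\mathbb E[F\mid Z,\mathcal E]\le\lambda^2\operatorname{Var}(F\mid\mathcal E)\le\lambda\operatorname{Var}F .$$
So the map $F\mapsto h$ fixes constants, preserves means, and multiplies the squared norm of a mean-zero function by at most $\lambda$. Taking tensor products gives $\|h^{=k}\|_2^2\le\lambda^k\|F^{=k}\|_2^2$, where $F$ is decomposed under the law of $Z'$. ∎

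A *colored tree* is a rooted tree with at most $K$ edges, each colored $0$, $1$ or $2$, taken up to isomorphism. It is *mixed* if some color is nonzero. Define $\phi_T(u)$ as in Section 2.2, using $y_i$ on edges of color $i$. These functions are orthonormal, and the unmixed ones are the $\phi^A_T$. We can write
$$\phi_T(u)=\nu_T\,n^{-|T|/2}\sum_\sigma\prod_{a\in E(T)}y_{\operatorname{color}(a)}(Z_{\sigma(a)}),\qquad n^{-o(1)}\le\nu_T\le2, \tag{4}$$
where $\sigma$ ranges over injective maps sending the root to $u$.

Let $\mathcal N(u)$ be the set of pairs having an endpoint within $A$-distance $K$ of $u$. On $\mathcal D$, the set $\mathcal N(u)$ contains at most $n^{o(1)}$ edges of $B$, and each pair lies in $\mathcal N(u)$ for at most $n^{o(1)}$ vertices $u$.

**Proposition 6.** *The following hold uniformly over trees with at most $K$ edges.*

(a) *On $\mathcal D$, $\ |\phi_T(u)|+\sum_e|\nabla_e\phi_T(u)|\le n^{o(1)}$.*

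(b) *Consider the averages over $u$ of all products of at most four of the functions $\phi_T(u),\phi_T^B(u)$, and of all the sums $\sum_{e\in\mathcal N(u)}\nabla_e\phi_T(u)\nabla_e\phi_{T'}(u)$. With probability at least $1-n^{-1/4}$, all these averages are within $n^{-1/3}$ of their means.*

(c) $\mathbb E\,\phi_T^A(u)^4\le16(4|T|)^{4|T|}$.

(d) *For all real coefficients $c_T$,*
$$\mathbb E\sum_{e\in\mathcal N(u)}\Big(\sum_Tc_T\nabla_e\phi_T(u)\Big)^2\ge(1-n^{-1/2})\sum_{T\text{ mixed}}c_T^2 .$$

*Proof.* Give a pair weight $\omega_e=1$ if it is an edge of $A\cup B$, and $\omega_e=p$ otherwise. By (3), $n^{-1/2}|y_i(Z_e)|\le\omega_e$ for large $n$. On $\mathcal D$ the weights at each vertex sum to at most $5d$, even after one edge is added. Summing from the leaves inward, we obtain:

> (∗) The embeddings of a tree with $k$ edges and one pinned vertex have total weight at most $(5d)^k$.

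(a) Apply (∗) to (4). Deleting an edge cannot increase a weight, and each embedding contributes to $\nabla_e$ for at most $K$ pairs $e$. The same bound holds for $\phi_T^B$.

(b) Change one variable $Z_f$, with $\mathcal D$ holding before and after. Only embeddings that use $f$ are affected. Pinning them at $f$ and applying (∗), we see that the absolute changes in $\phi_T(u)$, $\phi_T^B(u)$ and $\nabla_e\phi_T(u)$, summed over $u$ and $e$, total at most $n^{o(1)}$. The set $\mathcal N(u)$ changes for at most $n^{o(1)}$ vertices $u$. By (a), each average therefore changes by at most $n^{-1+o(1)}$.

Redrawing $Z_f$ changes it with probability at most $4p$. Efron–Stein thus bounds each variance by $n^2p\cdot n^{-2+o(1)}=n^{-1+o(1)}$. Apply Chebyshev's inequality and a union bound over the $n^{o(1)}$ averages.

(c) Four embeddings contribute only if every edge of their union is covered at least twice. The union is then a connected graph with $\ell\le2|T|$ edges and at most $\ell$ non-root vertices. Since $|\mathbb E\chi^m|\le p^{1-m/2}$ for $m\ge2$, each overlap pattern contributes at most
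$$16\,n^{-2|T|}\,n^{\ell}\,p^{\ell-2|T|}=16\,d^{\ell-2|T|}\le16 .$$
There are at most $(4|T|)^{4|T|}$ patterns.

(d) Unmixed trees are annihilated by $\nabla_e$. Let $\Psi=\sum_{T\text{ mixed}}c_T\phi_T(u)$, and let $\mathcal G$ be generated by $A$ and the variables $B_e$ with $e\notin\mathcal N(u)$. Efron–Stein, conditionally on $\mathcal G$, gives
$$\mathbb E\sum_{e\in\mathcal N(u)}(\nabla_e\Psi)^2\ge\mathbb E\Psi^2-\mathbb E\big(\mathbb E[\Psi\mid\mathcal G]\big)^2 .$$
Since there are $n^{o(1)}$ trees, it suffices to show that $\psi=\mathbb E[\phi_T(u)\mid\mathcal G]$ satisfies $\mathbb E\psi^2\le n^{-1+o(1)}$ for each mixed $T$.

The function $\psi$ is the part of (4) in which every edge of nonzero color lands outside $\mathcal N(u)$. In particular, $\mathbb E[\psi\mid A]=0$. Flipping $B_f$ affects only embeddings in which $f$ has nonzero color. In such an embedding, follow the path from $u$ to $f$ until its first edge of nonzero color. That edge is outside $\mathcal N(u)$, so some earlier edge of color $0$ is a non-edge of $A$. Its factor is $n^{-1/2}|\chi(0)|\le p$.

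Cutting the tree at this edge leaves one piece pinned at $u$ and another pinned at $f$. By (∗), on $\mathcal D$ the flip changes $\psi$ by at most $CK^2p(5d)^K=n^{-1+o(1)}$. Since $\mathbb E\sum_fq_f\le n^2p$, Efron–Stein conditionally on $A$ gives $\mathbb E\psi^2\le n^{-1+o(1)}$. ∎

## Appendix B. Main Lemma

Fix $\theta\in(0,1)$ and a scoring procedure $g$. We symmetrize $g$ by relabeling its two inputs with independent uniform permutations and undoing the relabelings on its output. This does not change the distribution of its excess. Define
$$G=\mathbb E[g(Z')\mid Z],$$
where $Z'$ is a $\theta$-resampling of $Z$. The entries of $G$ lie in $[-1,1]$, and Proposition 5(b) applies to each of them. Relabeling $Z$ relabels the rows and columns of $G$ in the same way.

**Lemma 7.** *There are functions $c_T(v)$ of $Z$, indexed by colored trees and vertices, with degree at most $K$ and $\mathbb E\,c_T(v)^2\le n^{o(1)}$, such that for $u\ne v$ the error*
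$$\xi_{uv}=G_{uv}^{\le K}-\sum_Tc_T(v)\phi_T(u)$$
*satisfies $\mathbb E|\xi_{uv}|\le n^{-1/2+o(1)}$.*

*Proof.* Let $\Gamma$ be an edge-colored graph with one or two roots and $w(\Gamma)$ other vertices, none of which is isolated. Let $X_\Gamma$ be $n^{-w(\Gamma)/2}$ times the sum of its monomials over injective embeddings with prescribed roots.

We will use one observation repeatedly. If $w$ non-isolated vertices are placed injectively and all other vertices are pinned, each monomial occurs at most $w!$ times. The resulting sum therefore has $L^2$ norm at most
$$(w!\,n^w)^{1/2}. \tag{5}$$

By symmetry, $G_{uv}^{\le K}=\sum_\Gamma\gamma_\Gamma X_\Gamma(u,v)$, summed over the $n^{o(1)}$ isomorphism types with two roots and at most $K$ edges. The $X_\Gamma$ are orthogonal and $\mathbb EX_\Gamma^2\ge1/2$, so $|\gamma_\Gamma|\le2$. Let $T$ be the component of the first root, and let $\Gamma'$ be the rest of $\Gamma$.

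*Case 1: $T$ contains a cycle or the second root.* Then $T$ has $\ell\ge w(T)+1$ edges. For a fixed embedding of $T$, the sum over embeddings of $\Gamma'$ on the remaining vertices is independent of the monomial of $T$. By (3) and (5),
$$\mathbb E|X_\Gamma|\le n^{w(T)/2}(Cp^{1/2})^\ell\, n^{o(1)}\le n^{-1/2+o(1)} .$$

*Case 2: $T$ is a tree not containing the second root.* The difference $X_T(u)X_{\Gamma'}(v)-X_\Gamma(u,v)$ is a normalized sum over pairs of embeddings whose vertex sets meet. Fix an embedding $\sigma$ of $T$ and condition on the variables on its edges. Group the embeddings of $\Gamma'$ according to which non-root vertices land in $\sigma(T)$, and where. There are $n^{o(1)}$ groups. Consider a group with $j$ such vertices.

If $v\notin\sigma(T)$, then $j\ge1$. The edges shared with $\sigma(T)$ form a forest on these $j$ vertices, so there are at most $j-1$ of them. By (3) and (5), the group's contribution to $X_{\Gamma'}(v)$ has conditional $L^2$ norm at most
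$$n^{-j/2}(Cp^{-1/2})^{j-1}n^{o(1)}\le n^{-1/2+o(1)} .$$
If $v\in\sigma(T)$, there are at most $j$ shared edges and the bound is $n^{o(1)}$. This occurs for only a fraction $O(K/n)$ of the embeddings $\sigma$.

Finally, the expected absolute values of the terms of $X_T(u)$ sum to at most $(C^2d)^{K/2}=n^{o(1)}$. Hence
$$\mathbb E|X_T(u)X_{\Gamma'}(v)-X_\Gamma(u,v)|\le n^{-1/2+o(1)} .$$

The lemma follows with $c_T(v)=\nu_T^{-1}\sum_{\Gamma'}\gamma_{T\sqcup\Gamma'}X_{\Gamma'}(v)$. ∎

Let $Q_A$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $\phi_T^A$ with $|T|\le K$, and define $Q_B$ likewise. Let
$$\mathcal I_B=\frac1{n^2}\sum_{u,v}\ \sum_{e\in\mathcal N(u)}(\nabla_eG_{uv})^2 .$$
Define $\mathcal I_A$ by exchanging the two graphs and transposing $G$.

**Lemma 8.** *If $C_0$ is sufficiently large, then w.h.p.*
$$\frac{\|(I-Q_A)G\|_F^2}{n^2}\le3\,\mathcal I_B+d^{-212},\qquad \frac{\|G(I-Q_B)\|_F^2}{n^2}\le3\,\mathcal I_A+d^{-212}.$$

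*Proof.* By symmetry it suffices to prove the first inequality. We work on $\mathcal D$ and on the event of Proposition 6(b).

*Step 1: the approximation survives deleting a nearby edge.* For $u\ne v$, put
$$\zeta_{uv}=|\xi_{uv}|+\sum_{e\in\mathcal N(u)}\Big|\nabla_eG^{\le K}_{uv}-\sum_Tc_T(v)\nabla_e\phi_T(u)\Big| .$$
We claim that the average of $\mathbb E[\zeta_{uv}\mathbf 1_{\mathcal D}]$ over $u\ne v$ is at most $n^{-1/2+o(1)}$. The expression inside the last absolute value equals
$$B_e\,\xi_{uv}-B_e\,\xi_{uv}|_{B_e=0}+\sum_T\big(\nabla_ec_T(v)\big)\,\phi_T(u)|_{B_e=0}.$$

The first term is handled by Lemma 7, because $\mathcal N(u)$ contains at most $n^{o(1)}$ edges of $B$. For the second,
$$\mathbb E\Big[B_e\,\big|\xi_{uv}|_{B_e=0}\big|\ \Big|\ A\Big]\le\frac{q_e}{1-q_e}\,\mathbb E\big[|\xi_{uv}|\ \big|\ A\big],$$
and $\sum_{e\in\mathcal N(u)}q_e\le n^{o(1)}$ when $A$ has maximum degree at most $3d$.

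For the third term, Proposition 5(a) gives $\mathbb E\sum_e(\nabla_ec_T(v))^2\le n^{o(1)}$. Each pair lies in at most $n^{o(1)}$ of the sets $\mathcal N(u)$. So the average over $u$ of $\mathbf 1_{\mathcal D}\sum_{e\in\mathcal N(u)}(\nabla_ec_T(v))^2$ has mean at most $n^{-1+o(1)}$. Cauchy–Schwarz and Proposition 6(a) now prove the claim.

*Step 2: exceptional vertices.* Call $(u,v)$ *bad* if $u=v$ or $\zeta_{uv}>n^{-1/5}$. Call $v$ *good* if $\max_T|c_T(v)|\le n^{0.01}$ and at most $n^{4/5}$ pairs $(u,v)$ are bad. By Markov's inequality, w.h.p. at most $n^{7/4}$ pairs are bad, and all but $n^{0.99}$ vertices are good.

*Step 3: comparison for a good vert $v$.* For vectors $x$ and arrays $z$, write
$$\|x\|_n^2=\frac1n\sum_ux(u)^2,\qquad \|z\|_{\mathcal N}^2=\frac1n\sum_u\sum_{e\in\mathcal N(u)}z(u,e)^2 .$$
Set $x_v(u)=\sum_Tc_T(v)\phi_T(u)$ and $z_v(u,e)=\sum_Tc_T(v)\nabla_e\phi_T(u)$. Also set
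$$\sigma_v^2=\sum_{T\text{ mixed}}c_T(v)^2,\qquad \tau_v^2=\frac1n\sum_u\Big[(G^{>K}_{uv})^2+\sum_e(\nabla_eG^{>K}_{uv})^2\Big].$$

By Proposition 6(a) and $|G_{uv}|\le1$, bad pairs contribute at most $n^{-0.18+o(1)}$ to the squares of the following two norms. Therefore
$$\|G_{\cdot v}-x_v\|_n\le\tau_v+n^{-0.05},\qquad \|\nabla G_{\cdot v}-z_v\|_{\mathcal N}\le\tau_v+n^{-0.05}.$$
Proposition 6(b) controls two Gram matrices entrywise, so it applies to the random coefficients $c_T(v)$. Together with orthonormality and Proposition 6(d), it gives
$$\|(I-Q_A)x_v\|_n\le\sigma_v+n^{-0.05},\qquad \|z_v\|_{\mathcal N}\ge\sigma_v-n^{-0.05}.$$
Combining these four inequalities,
$$\|(I-Q_A)G_{\cdot v}\|_n\le\|\nabla G_{\cdot v}\|_{\mathcal N}+2\tau_v+4n^{-0.05}.$$

For vertices that are not good, the left side is at most $1$. Squaring and averaging over $v$ gives
$$\frac{\|(I-Q_A)G\|_F^2}{n^2}\le3\,\mathcal I_B+\frac{12}n\sum_v\tau_v^2+O(n^{-0.01}).$$
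By Proposition 5, $\mathbb E\tau_v^2\le C\max_{k>K}k\lambda^k$. This is at most $d^{-213}$ when $C_0$ is large. Markov's inequality and $d=n^{o(1)}$ finish the proof. ∎

## Appendix C. Exact recovery

### C.1 From scores to a short list

Define
$$\mathcal X=\frac1n\operatorname{tr}_\pi G-\frac1{n^2}\langle G,\Lambda_t^K\rangle .$$

**Proposition 9.** *Fix $\eta>0$. In polynomial time, with at most $n^5$ calls to $g$, one can compute a list $L^*$ of size at most $n^2d^{-205}$ such that*
$$\mathbb P_t\big(|\mathcal X|\ge\eta\ \text{ and }\ L^*\text{ has fewer than }n/16\text{ true pairs}\big)=o(1).$$

*Proof.* We first describe the construction assuming that $G$ is known exactly. We output the empty list if $A$ or $B$ has a vertex of degree above $3d$.

*Growing a list.* To *grow* a list, replace each $(u,v)$ by all pairs $(x,y)$ with $x$ in the closed $A$-neighborhood of $u$ and $y$ in the closed $B$-neighborhood of $v$. This multiplies its size by at most $(4d)^2$.

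Put $b=td/8$. W.h.p., growing any list with $m$ true pairs produces at least $\min(bm,n/16)$ true pairs. To see this, note that $A\cap B$ contains an Erdős–Rényi graph of density $tp$. A set of $m\le1/(tp)$ vertices has a binomial number of outside neighbors in this graph, with mean at least $mtd/3$. A Chernoff bound and a union bound over at most $n^m$ sets give at least $bm$ neighbors for every such set. Larger sets contain a subset of size $\lfloor1/(tp)\rfloor$.

*Influence lists.* For a vertex $u$ of $A$ and an edge $e$ of $B$, let
$$W(u,e)=\frac1n\sum_v(\nabla_eG_{uv})^2\le4 .$$
Whenever $W(u,e)\ge n^{-0.01}$, list all $(x,y)$ with $x$ within $A$-distance $K$ of $u$ and $y\in e$. This does not require knowing $\pi$. By Proposition 5, $\mathbb E\sum_{u,e}W(u,e)\le Cn$. So w.h.p. the list has at most $n^{1.02}$ pairs.

Suppose $\mathcal I_B>d^{-212}$. We have $n\mathcal I_B=\sum_u\sum_{e\in\mathcal N(u)}W(u,e)$, and terms below the threshold contribute at most $n^{0.99+o(1)}$. Hence at least $n^{1-o(1)}$ terms reach the threshold. Each puts a true pair in the list, and each true pair arises in at most $n^{o(1)}$ ways.

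Grow this list $\lfloor\log n/(10\log d)\rfloor$ times. It then has size at most $n^{1.3}$, and it has at least $n/16$ true pairs if $\mathcal I_B>d^{-212}$. Construct a second list in the same way with the graphs exchanged.

*Residual lists.* Let $R=G-Q_AGQ_B$ and $j_0=\lceil\sqrt{\log d}\,\rceil$. For $0\le j<j_0$, take
$$L_j=\{(u,v):|R_{uv}|\ge\eta b^j/4\}$$
and grow it $j+2$ times.

Suppose $\mathcal I_A,\mathcal I_B\le d^{-212}$. Since $R=(I-Q_A)G+Q_AG(I-Q_B)$, Lemma 8 gives $\|R\|_F^2\le n^2d^{-211}$. Each grown list therefore has size at most
$$n^2d^{-211}\cdot16\eta^{-2}b^{-2j}\cdot(4d)^{2j+4}=n^2d^{-207+o(1)} .$$

Next we examine the diagonal of $R$. Let $F_A,F_B$ be the matrices with columns $n^{-1/2}\phi_T^A$ and $n^{-1/2}\phi_T^B$. By Proposition 6(b), up to errors $O(n^{-1/4})$ in operator norm,
$$F_A^TF_A=F_B^TF_B=I,\qquad F_B^TF_A=\operatorname{diag}(t^{|T|}).$$
It follows that $Q_AGQ_B=F_AMF_B^T$, where $M=F_A^TGF_B+O(n^{3/4})$ and $\|M\|_{\mathrm{op}}\le2n$. These matrices have $n^{o(1)}$ columns, so
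$$\operatorname{tr}R=n\mathcal X+o(n).$$
Also,
$$|R_{uu}|\le1+2\Big(\sum_T\phi_T^A(u)^2\Big)^{1/2}\Big(\sum_T\phi_T^B(u)^2\Big)^{1/2}.$$
By Proposition 6(b) and (c), $n^{-1}\sum_uR_{uu}^2\le K^{O(K)}=o(b^{j_0})$.

Now assume $|\mathcal X|\ge\eta$. Diagonal entries of absolute value below $\eta/4$ contribute at most $\eta n/4$ to $\sum_u|R_{uu}|$. Those of absolute value at least $\eta b^{j_0}/4$ contribute $o(n)$. So for some $j<j_0$, the entries with absolute value in $[\eta b^j/4,\eta b^{j+1}/4)$ contribute at least $\eta n/(2j_0)$. Then $L_j$ has at least $n/b^{j+2}$ true pairs, and its grown version has at least $n/16$.

Let $L^*$ be the union of those grown lists, of either kind, that have size at most $n^2d^{-206}$. There are at most $j_0+2\le d$ of them. In every case above, one of them has $n/16$ true pairs when $|\mathcal X|\ge\eta$.

*Computation.* We need $G$ at the input and at each of its at most $3nd$ single-edge deletions. Averaging $n^3$ calls at each of these estimates all entries within $1/n$ w.h.p., by Hoeffding's inequality. This changes $W$ by $O(1/n)$ and $R$ by at most $1$ in Frobenius norm, which affects none of the estimates above.

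To compute $\phi_T^A$, expand each $\chi(A_e)$ as an affine function of $A_e$. This reduces the problem to counting injective embeddings of forests with at most $K+1$ vertices. Möbius inversion expresses each count through $K^{O(K)}$ homomorphism counts. These factor over connected components, and each factor is found by local search in time $n(dK)^{O(K)}$. ∎

### C.2 From a short list to the permutation

Now let $(A,B)\sim\mathbb P_s$ with $s\le0.6$ fixed. Fix $\delta_0\in[0.9,1)$, and put
$$J=\lceil5\log n\rceil,\qquad \delta_1=\dots=\delta_J=\delta=(1-\delta_0)/J .$$
By (1), $\delta^2d\gg\log n$.

Independently give each vertex pair of $A$ a label $j\in\{0,\dots,J\}$ with probability $\delta_j$. Form $A_0$ by keeping the entries labeled $0$ and redrawing the others from $\mathrm{Bernoulli}(p)$. For $j\ge1$, let $A_j$ consist of the edges of $A$ that are labeled $j$ and are absent from $A_0$. Split $B$ independently in the same way. Then $(A_0,B_0)\sim\mathbb P_t$ with $t=\delta_0^2s$.

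**Proposition 10.** *Let $L^*$ be any list determined by $A_0,B_0,\pi$ and independent randomness, with $|L^*|\le n^2d^{-205}$. There is a polynomial-time algorithm, given $L^*$ and the graphs $A_j,B_j$, such that*
$$\mathbb P\big(L^*\text{ has at least }n/16\text{ true pairs and the output is not }\pi\big)=o(1).$$

*Proof.* Say that a pair has *type* $(i,j)$ if it lies in $A_i$ and $B_j$, using $\varnothing$ when it lies in none of the $A_i$ or none of the $B_j$. Types are independent across pairs. Uniformly for $0\le i,j\le J$,
$$\mathbb P(i,j)=(1+o(1))\,\delta_i\delta_jsp,\qquad \mathbb P(\varnothing,j)\ge(1-o(1))\,\delta_j(1-s)p, \tag{6}$$
and symmetrically for $(j,\varnothing)$.

Let $H^*$ be the union of all the graphs $A_j,B_j$. Its edge probability is at most $2.2p$. W.h.p. the following hold:

- Every vertex has $(1+o(1))\delta_i\delta_jsd$ incident pairs of each type $(i,j)$, and has degree at most $3d$ in $H^*$.
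- Any two vertices have at most $\log n$ common neighbors in $H^*$.
- Every set of $m\le nd^{-200}$ vertices spans at most $1.01m$ edges of $H^*$.

The first two are binomial tail bounds. For the third, the probability of failure at size $m$ is at most
$$\big[(en/m)(2emp)^{1.01}\big]^m\le(Cd^{-0.99})^m,$$
and these bounds sum to $o(1)$.

*Round 1.* The *width* of a list is the largest number of its pairs in one row or column. Delete from $L^*$ all rows and columns with more than $nd^{-204}$ pairs. At most $2n/d$ are deleted, so at least $n/20$ true pairs remain. Replace the list by
$$\{(x,y):\ xu\in A_1\text{ and }yv\in B_1\text{ for some listed }(u,v)\}.$$
Its width is at most $nd^{-201}$.

Given $A_0,B_0$ and $L^*$, each $x$ has at least $n/21$ pairs $xu$ outside $A_0\cup B_0$ for which $(u,u)$ was listed. By (6), each has type $(1,1)$ independently with probability at least $\delta^2sp/2$. So w.h.p. the new list contains every true pair.

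*Rounds $j=2,\dots,J$.* Given the current list $L$, put $(x,y)$ in the next list if it passes three tests. For each $(i,i')\in\{(0,j),(j,0),(j,j)\}$, the list $L$ must contain a matching of size at least $0.99\,\delta_i\delta_{i'}sd$ between the $A_i$-neighbors of $x$ and the $B_{i'}$-neighbors of $y$. These are bipartite matching problems, solvable in polynomial time.

If $L$ contains every true pair, then every true pair passes, by the first property above. Let $w\le nd^{-201}$ be the width of the false part of $L$. We show that the next false part has width at most $0.7w$. By symmetry it suffices to treat one column $y$.

Condition on $L^*$ and the graphs of index less than $j$, and let $H$ be the union of these graphs. Then $L$ is fixed, and types remain independent across pairs. A pair outside $H$ lies in $A_j$ with probability at most $p$, and likewise for $B_j$. By (6), a pair in $H$ lies in $A_j$ with probability at most
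$$1.001\,\delta s/(1-s). \tag{7}$$
Indeed, the probability is zero if the pair lies in an earlier $A_i$. Otherwise it lies in some earlier $B_i$, and the probability is at most $\mathbb P(j,i)/\mathbb P(\varnothing,i)$.

Let $x\ne y$ pass. From each of its matchings, discard every $(u,v)$ for which one of the following holds:

1. $u=v$, $u=y$ or $v=x$;
2. $yv\in B_j\setminus H$;
3. $xu\in A_j\setminus H$.

The first rule removes at most $\log n+2$ pairs. For the second, condition also on the types of all pairs containing $x$. The remaining possible vertices $v$ lie in a fixed set of size at most $3dw$. The number with $yv\in B_j\setminus H$ is dominated by a binomial variable of mean at most $3dwp\le1$. It exceeds $\log n$ with probability $n^{-\omega(1)}$. Since a matching uses each $v$ once, the second rule removes at most $\log n$ further pairs. The third rule is symmetric.

Define
$$S_y=\{u:\ (u,v)\text{ is a false pair of }L\text{ for some }v\text{ with }yv\in B_j\cap H\}.$$
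Every edge of $B_j\cap H$ has type $(i,j)$ for some $i<j$. Since $\sum_i\delta_i=1$ and $s\le0.6$,
$$|S_y|\le0.601\,\delta d\,w .$$

After the discards, test $(0,j)$ shows that $x$ has at least $0.98\,\delta_0\delta sd$ neighbors in $S_y$ through $A_0$. Test $(j,j)$ shows that it has at least $0.98\,\delta^2sd$ neighbors in $S_y\setminus\{y\}$ through $A_j\cap H$.

To use the second fact, condition instead on the types of all pairs containing $y$. This fixes $S_y$. Suppose $x$ has at most $0.96\,\delta(1-s)d$ neighbors in $S_y$ through $H\setminus A_0$. By (7), the number of these edges in $A_j$, excluding $xy$, has mean at most $0.961\,\delta^2sd$. By a Chernoff bound, it reaches $0.98\,\delta^2sd$ with probability $n^{-\omega(1)}$.

Take a union bound over $x$, $y$ and $j$. W.h.p., every passing $x\ne y$ has at least
$$0.98\,\delta_0\delta sd+0.96\,\delta(1-s)d\ge0.88\,\delta d$$
neighbors in $S_y$ through $H$.

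If $w=0$, then $S_y$ is empty and no such $x$ exists. Otherwise, let $X$ be any set of at most $w$ passing vertices other than $y$. Then $|X\cup S_y|\le dw\le nd^{-200}$. Counting neighbors from $X$ counts an edge twice only if both its ends lie in $X$. The third property of $H^*$ therefore gives
$$0.88\,\delta d\,|X|\le1.01\big(2|X|+|S_y|\big).$$
For large $n$ this forces $|X|\le0.7w<w$. So at most $0.7w$ vertices $x\ne y$ pass, as claimed.

Since $0.7^{J-1}n<1$, the final list consists exactly of the true pairs. ∎

### C.3 Proofs of the theorems

*Proof of Theorem 2.* Choose a constant $t$ with $r<t<\min(s,\sqrt\alpha)$ and
$$\Phi(t^2)-\Phi(r^2)<(\eta/5)^2 .$$
By resampling the input, we may assume $t<s\le\min(0.6,\ t/0.81)$. Split the graphs as in Section C.2 with $\delta_0=\sqrt{t/s}$. Apply Proposition 9 to $Z=(A_0,B_0)$ with $\theta=\sqrt{r/t}$ and with $\eta/4$ in place of $\eta$. Then apply Proposition 10. The success probability is at least
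$$\mathbb P(|\mathcal X|\ge\eta/4)-o(1).$$

The resampled pair $Z'$ has correlation $r$. Let $\mathcal Y$ be the conditional mean, given $Z$, of the excess of $g$ on $Z'$. Since $\|g\|_F\le n$,
$$|\mathcal X-\mathcal Y|\le\mathbb E\Big[\tfrac1n\big\|\Lambda_t^K(Z)-\Lambda_r(Z')\big\|_F\ \Big|\ Z\Big].$$

Each graph and its resampled copy form a correlated Erdős–Rényi pair with correlation $\theta$. Apply Proposition 6(b) to these two pairs. Outside an event of probability $O(n^{-1/4})$,
$$\frac1{n^2}\big\|\Lambda_t^K(Z)-\Lambda_r(Z')\big\|_F^2=\Phi(t^2)+\Phi(r^2)-2\Phi(tr\theta^2)+o(1)=\Phi(t^2)-\Phi(r^2)+o(1).$$
By Proposition 6(c), the Frobenius norms of both tree scores, divided by $n$, have second moment at most $n^{o(1)}$. The exceptional event therefore contributes $o(1)$ in expectation, and $|\mathcal X-\mathcal Y|\le\eta/4$ w.h.p.

The same moment bound, together with (2) and $1+\sqrt{\Phi(r^2)}<3$, gives $\mathbb E(|\operatorname{exc}(g)|-3)_+=o(1)$.

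Under hypothesis (1) of the theorem, it follows that $\mathbb E(\eta-\operatorname{exc}(g))_+=o(1)$. Hence $\mathcal Y\ge\eta/2$ w.h.p. Under hypothesis (2),
$$\eta\le\mathbb E|\mathcal Y|\le\eta/2+3\,\mathbb P(|\mathcal Y|\ge\eta/2)+o(1),$$
so $\mathbb P(|\mathcal Y|\ge\eta/2)\ge\eta/6-o(1)$. Finally, except on an event of probability $o(1)$, $|\mathcal Y|\ge\eta/2$ implies $|\mathcal X|\ge\eta/4$. This proves both parts. ∎

*Proof of Theorem 1.* Let $g=nD/M$, with entries truncated to $[-1,1]$. W.h.p. no truncation occurs. By (2) and Cauchy–Schwarz, w.h.p.
$$\operatorname{exc}(g)\ge\frac1M\Big(\operatorname{tr}_\pi D-\big(\sqrt{\Phi(r^2)}+o(1)\big)\|D\|_F\Big)\ge\frac{\varepsilon}{2M}.$$
Theorem 2(1) gives the first assertion.

For the second, fix $k$ so that $\Phi_k=\sum_{|T|\le k}r^{2|T|}$ satisfies $\sqrt{\Phi_k}\ge\sqrt{\Phi(r^2)}-\varepsilon/2$. By Proposition 6(b), both $n^{-1}\operatorname{tr}_\pi\Lambda_r^k$ and $n^{-2}\|\Lambda_r^k\|_F^2$ converge in probability to $\Phi_k\ge1$.

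By Proposition 6(b) and (c), the average of $\Lambda_r^k(u,\pi(u))^2$ over $u$ and the average of $\Lambda_r^k(u,v)^4$ over $u,v$ are w.h.p. at most a constant $C_k$. Truncating the entries to $[-M/2,M/2]$ therefore changes $n^{-1}\operatorname{tr}_\pi\Lambda_r^k$ and $n^{-1}\|\Lambda_r^k\|_F$ by $O(C_k/M)$. For a sufficiently large constant $M$, take $D$ to be $2/n$ times the truncated matrix. ∎
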